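# Beyond the Median: Lower and Upper Bounds on Concentration and Plug-in Regret under Unbounded Stochastic Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian rewards whose observations are replaced by arbitrary values with a known probability $\varepsilon\in(0,\frac12)$. For this model, Agrawal, Mathieu, Basu and Maillard (2023) prove a concentration bound for the median and build the bandit algorithm CRIMED on it. We determine how far a different estimator can improve these results.

The best tail exponent at one prescribed radius is classical. We show that a single estimator attains it at all radii if and only if $\varepsilon\ge\varepsilon_*\approx0.2114$. Below this threshold the radii must be inflated, and the least sufficient inflation is $(1+o(1))\,\varepsilon\sqrt{\log(1/\varepsilon)/2}$ as $\varepsilon\to0$.

We then show that a fixed corruption forces CRIMED to incur regret above $\sqrt T$, contrary to its stated guarantee. No symmetric estimator with the bias of the median avoids this. Finally, we find the best regret constants of index algorithms built on the median, on symmetric estimators, and on asymmetric ones.

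## 1. Introduction

An index algorithm for a multi-armed bandit summarises each arm by a count and an estimate of its mean. The gaps between the arms are unknown, so one estimator has to serve many deviation radii. For uncorrupted Gaussian rewards, the sample mean is optimal at all of them. This paper asks whether it has a robust counterpart.

We use the model of Agrawal et al. (2023). There are $K\ge2$ arms with reward distributions $\mathcal N(m_a,1)$. On pulling arm $a$ at time $n$, the algorithm observes a draw from $(1-\varepsilon)\mathcal N(m_a,1)+\varepsilon H_{a,n}$, where the distributions $H_{a,n}$ are arbitrary. The corruption is *fixed* if it depends neither on $n$ nor on the horizon $T$. Both $\varepsilon$ and $T$ are known.

**Regret.** Let $\Delta_a=\max_j m_j-m_a$, and let $N_a(T)$ count the pulls of arm $a$. The expected regret is $\mathbb E[R_T]=\sum_a\Delta_a\mathbb E[N_a(T)]$.

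**Notation.** We write $\varphi,\Phi$ for the standard Gaussian density and CDF, and $d(\cdot,\cdot)$ for the Bernoulli KL divergence. The minimax bias of location estimation is
$$b=\Phi^{-1}\Big(\frac1{2(1-\varepsilon)}\Big),$$
which is $\Delta_{\min}/2$ in the notation of Agrawal et al. Let $\mathcal B(m)$ be the set of distributions $(1-\varepsilon)\mathcal N(m,1)+\varepsilon H$. A sequence is *$m$-corrupted* if the conditional law of each term, given the earlier ones, lies in $\mathcal B(m)$.

For an estimator $\hat m=(\hat m_n)_{n\ge1}$, define
$$\beta_n^\pm(r)=\sup\mathbb P\big(\pm(\hat m_n-m)>r\big),\qquad I^\pm(r)=\liminf_n\frac{-\log\beta_n^\pm(r)}n,\qquad I=\min(I^+,I^-).$$
The supremum is over $m$ and all $m$-corrupted sequences. An estimator is

- *symmetric* if $\hat m_n(-x)=-\hat m_n(x)$;
- *monotone* if it is non-decreasing in each observation;
- *regular* if it is translation equivariant and, for each $r>b$, $\beta_n^\pm(r)$ decays faster than every power of $n$.

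The median has all three properties.

### 1.1 Contributions

We address two questions:

- *Can one robust estimator have optimal tails at every radius?*
- *What regret can be achieved by plugging a robust estimate into an index?*

Our answers are as follows.

1. *A Characterisation of Attainable Tails:* A collection of upper and lower tail requirements can be met by one estimator exactly when each pair of them satisfies an explicit inequality (Theorem 1).

2. *A Phase Transition:* An estimator that is optimal at all radii exists if and only if $\varepsilon\ge\varepsilon_*$. For small $\varepsilon$ we find the price of uniformity with its sharp constant. It exceeds the bias $b=\Theta(\varepsilon)$ by an unbounded factor (Theorem 2). These lower bounds hold for all estimators.

3. *Polynomial Regret of CRIMED:* On every instance with a unique optimal arm, a fixed corruption makes the regret of CRIMED exceed $\sqrt T$. The same holds with any symmetric regular estimator in place of the median (Theorem 3).

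4. *Exact Constants for Plug-in Algorithms:* At large gaps, symmetry multiplies the best regret constant by a factor between $2$ and $4$. An asymmetric estimator with the same bias removes this loss (Theorem 4).

### 1.2 Related work

**Robust estimation at one radius.** Huber (1965) found the least favourable pair for testing two corruption neighbourhoods. Huber (1968) derived from it the minimax estimator for a prescribed radius. Sievers (1978) and Kester and Kallenberg (1986) study optimal tail exponents in location models. Recent optimality results include those of Gupta et al. (2023) for known densities, Chan et al. (2024) for corrupted data, and van Parys and Zwart (2026) for moment classes. The optimal estimators in these works are in general tuned to a radius or a confidence level.

**Estimation at many confidence levels.** Devroye et al. (2016) separate single-level from multiple-level estimation for heavy-tailed distributions. The classical trade-off between bias and asymptotic variance (Hampel et al., 1986) is a local precursor of our impossibility result. Luo and Gao (2024) study adaptation to an unknown $\varepsilon$, whereas here $\varepsilon$ is known. To our knowledge, neither the threshold $\varepsilon_*$ nor the sharp price below it was known. Our construction borrows the max–min aggregation of Juditsky and Nemirovski (2018), who use it for unions of convex sets.

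**Bandits with unbounded stochastic corruption.** Basu et al. (2022) give a robust UCB algorithm. The closest work is Agrawal et al. (2023), which combines the median with the IMED index of Honda and Takemura (2015). Our regret lower bounds exploit a rare early underestimate of the best arm. Fan and Glynn (2021) use this mechanism to study regret tails and misspecification.

## 2. Lower bound and error exponents in corrupted neighbourhoods

We first compute how far apart two means must be for a given pair of error exponents to be achievable. This quantity determines which tails are attainable.

### 2.1 Huber's pair and the separation function

For $r>b$, let $c=c(r)>0$ be the unique solution of
$$(1-\varepsilon)\big[\Phi(r+c)+e^{-2rc}\Phi(r-c)\big]=1,\tag{2.1}$$
and put $\psi(x)=\max(-c,\min(x,c))$. Huber's pair $Q_-\in\mathcal B(-r)$, $Q_+\in\mathcal B(r)$ has densities
$$f_-(x)=(1-\varepsilon)\varphi(x+r)e^{2r(x-c)_+},\qquad f_+(x)=f_-(-x).$$
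Their ratio is $f_+/f_-=e^{2r\psi}$. Define
$$\mathrm{kl}(2r)=\mathrm{KL}(Q_-,Q_+),\qquad E(r)=-\log\int\sqrt{f_-f_+},$$
and set $\mathrm{kl}=0$ on $[0,2b]$. Then $\mathrm{kl}(\Delta)$ is the divergence $\mathrm{kl}^\varepsilon_{\mathcal G}(0,\Delta)$ of Agrawal et al.

For $|\theta|\le r$, let $R_{r,\theta}$ have density proportional to $\sqrt{f_-f_+}\,e^{\theta\psi}$, and put
$$k(r,\theta)=\mathrm{KL}(R_{r,\theta},Q_-),\qquad \ell(r,\theta)=\mathrm{KL}(R_{r,\theta},Q_+).$$
As $\theta$ varies, these points trace the error-exponent curve $\Gamma_r$ of the pair (Hoeffding, 1965). The *separation function* is
$$D(k,\ell)=\inf\{2r:\ r>b,\ k(r,\theta)\ge k\text{ and }\ell(r,\theta)\ge\ell\text{ for some }\theta\},$$
with $\inf\emptyset=\infty$. It is symmetric and non-decreasing.

**Lemma 1 (Properties of the exponents).**

(a) *The map $\theta\mapsto k(r,\theta)$ increases strictly from $0$ to $\mathrm{kl}(2r)$. Also, $\ell(r,\theta)=k(r,-\theta)$ and $k(r,0)=E(r)$.*

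(b) *On $(b,\infty)$, the functions $E(r)$ and $\mathrm{kl}(2r)$ increase continuously and strictly from $0$ to $E_\infty=d(\frac12,\varepsilon)$ and $\mathrm{kl}_\infty=d(1-\varepsilon,\varepsilon)$, respectively.*

(c) *$D=2r$ on $\Gamma_r$. The map $(r,\theta)\mapsto(k,\ell)$ is a diffeomorphism from $\{r>b,\ |\theta|<r\}$ onto an open set containing $(0,E_\infty)^2$.*

The proof is in Appendix A.1. We write $\rho=E^{-1}$, so that $D(k,k)=2\rho(k)$.

### 2.2 Attainable tails

**Theorem 1 (Attainable tails).** *Let $\mathcal U,\mathcal L\subset\mathbb R\times(0,\infty)$ be non-empty. There is an estimator with $I^+(s)\ge k$ for all $(s,k)\in\mathcal U$ and $I^-(s')\ge\ell$ for all $(s',\ell)\in\mathcal L$ if and only if*
$$s+s'\ge D(k,\ell)\qquad\text{for all }(s,k)\in\mathcal U,\ (s',\ell)\in\mathcal L.$$

In particular, every estimator has $I(r)\le E(r)$, and equality is attainable at any single $r>b$. This is the exponent form of Huber's result. Sufficiency rests on the following finite-sample construction.

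**Lemma 2 (Max–min estimator).** *Let $(s_i,k_i)_{i\le N}$ and $(s'_j,\ell_j)_{j\le N'}$ satisfy $k_i,\ell_j>0$ and $s_i+s'_j\ge D(k_i,\ell_j)$. For each $n$ there is a monotone, translation equivariant $\hat m_n$ with*
$$\beta_n^+(s_i)\le N'e^{-nk_i},\qquad\beta_n^-(s'_j)\le Ne^{-n\ell_j}\qquad\text{for all }i,j.$$
*If the two lists coincide, $\hat m_n$ can be taken symmetric, with the bounds doubled.*

The estimator is $\max_j\min_iM_{ij}$, where each $M_{ij}$ is a shifted M-estimator with a clipped linear score. Both results are proved in Appendix B.

### 2.3 The case of optimality at all radii

**Definition 1 (Price of uniformity).** Let $\Pi(\varepsilon)$ be the infimum of all $s\ge0$ for which some estimator has $I(r+s)\ge E(r)$ for every $r>b$.

Let $b_*\approx0.3426$ be the positive root of $\varphi(x)=\sqrt3\,x\,\Phi(x)$, and set
$$\varepsilon_*=1-\frac1{2\Phi(b_*)}\approx0.2114.$$

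**Theorem 2 (Phase transition).**

(a) *If $\varepsilon\ge\varepsilon_*$, then $\Pi(\varepsilon)=0$. Moreover, a symmetric, monotone, regular estimator satisfies*
$$\beta_n^\pm(r)\le2e\,(1+nE_\infty)\,e^{-nE(r)}\qquad\text{for all }n\ge1,\ r>b.$$

(b) *If $\varepsilon<\varepsilon_*$, then $\Pi(\varepsilon)>0$. Moreover, there is $r_0>b$ such that no estimator has $I(r)=E(r)$ at two distinct points of $(b,r_0)$.*

(c) *As $\varepsilon\to0$, $\ \Pi(\varepsilon)=(1+o(1))\,\varepsilon\sqrt{\tfrac12\log(1/\varepsilon)}$.*

The median bound of Agrawal et al. (2023, Theorem 3) covers radii up to $b+1$. Part (a) covers all radii, and its exponent cannot be improved at any of them.

By Theorem 1,
$$\Pi(\varepsilon)=\frac12\sup_{k,\ell}\big[D(k,\ell)-\rho(k)-\rho(\ell)\big]=\frac14\sup_{k\le\ell}\Big[-\iint_{[k,\ell]^2}\partial_1\partial_2D\Big],\tag{2.2}$$
with $k,\ell\in(0,E_\infty)$. The main step is an exact formula for $\partial_1\partial_2D$ (Lemma 3 in Appendix A.2). Near the origin, it has the sign of $3b^2-\varphi(b)^2/\Phi(b)^2$. We show that when this number is non-negative, $\partial_1\partial_2D$ is non-negative everywhere. Appendix C contains the proof.

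## 3. Plug-in algorithms: Design and analysis

### 3.1 Algorithm design: An index built on a point estimate

An instance is *separated* if it has a unique optimal arm and all other arms have $\Delta_a>2b$.

**Definition 2 (Uniformly good algorithm).** An algorithm is uniformly good if, on every separated instance, $\sup_H\mathbb E[R_T]=o(T^\alpha)$ for all $\alpha>0$.

Agrawal et al. require this on all instances. Some restriction is needed, because $\mathcal B(0)$ and $\mathcal B(2b)$ intersect, so two arms with these means can look identical. Separated instances are those covered by their upper bound.

**Definition 3 (Plug-in algorithm).** A plug-in algorithm consists of a regular estimator, an integer $N_0=N_0(T)\ge1$, and a function $F_T(n,x)$. This function is strictly increasing in $n\ge N_0$ and non-decreasing in $x\ge0$. The algorithm pulls the arms in turn, $N_0$ times each. Afterwards it pulls an arm minimising
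$$F_T\big(N_a,\ \max_j\hat m_{j,N_j}-\hat m_{a,N_a}\big),$$
where $N_a$ is the current count and $\hat m_{a,n}$ is the estimate from the first $n$ observations of arm $a$.

This covers IMED-type and horizon-dependent UCB-type indices. CRIMED uses the median, the index
$$F_T(n,x)=n\,\mathrm{kl}(x+2b)+\log n,\tag{3.1}$$
and some $N_0=o(\log T)$. Its variant CRIMED\* has $N_0=1$.

### 3.2 Theoretical results: Regret lower and upper bounds

Put $\gamma(\varepsilon)=1-E_\infty/\mathrm{kl}_\infty$. With $t=1-2\varepsilon$,
$$E_\infty=\sum_{j\ge1}\frac{t^{2j}}{2j},\qquad \mathrm{kl}_\infty=\sum_{j\ge1}\frac{2t^{2j}}{2j-1}.$$
Comparing terms gives $\frac12<\gamma(\varepsilon)<\frac34$.

**Theorem 3 (Polynomial regret).** *Use the index (3.1) with a symmetric regular estimator and $N_0=o(\log T)$. Suppose that the estimator is monotone or that $N_0\to\infty$. For every instance with a unique optimal arm and every $\gamma<\gamma(\varepsilon)$, some fixed corruption gives $\mathbb E[R_T]\ge T^\gamma$ for all large $T$.*

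**Remark.** The theorem applies to CRIMED and CRIMED\*. Hence Theorem 2 of Agrawal et al. (2023) and its corollary do not hold as stated. Their Appendix E.4 bounds a sum of probabilities by $T^2\exp(-N_{\min}\delta^2/s_\varepsilon^2)$ and treats this as at most $1+(\log T)^{0.99}$. For their $N_{\min}$ it is $T^{2-o(1)}$. Theorem 3 is asymptotic and does not conflict with their experiments.

We next allow any index function. For $r>b$, define
$$\Lambda(r)=\begin{cases}\mathrm{kl}(r+b)&\text{for the class of regular estimators},\\ \min\{\mathrm{kl}(r+b),\,E(r)\}&\text{for the class of symmetric regular estimators},\\ d\big(\tfrac12,\ \varepsilon+(1-\varepsilon)\Phi(-r)\big)&\text{for the median}.\end{cases}$$

**Theorem 4 (Exact plug-in constants).** *Fix one of the three classes, and consider uniformly good plug-in algorithms with an estimator from that class and $N_0\to\infty$.*

(a) *On each separated instance there is a fixed corruption under which every such algorithm satisfies, for every suboptimal arm $a$,*
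$$\liminf_{T\to\infty}\frac{\mathbb E[N_a(T)]}{\log T}\ge\frac1{\Lambda(\Delta_a-b)}.$$

(b) *In the first and third classes, and in the second when $\varepsilon\ge\varepsilon_*$, one such algorithm satisfies, on all separated instances,*
$$\limsup_{T\to\infty}\ \sup_H\frac{\mathbb E[N_a(T)]}{\log T}\le\frac1{\Lambda(\Delta_a-b)}.$$

(c) *In the second class with $\varepsilon<\varepsilon_*$, fix $\Delta>2b$ and $\delta>0$. One such algorithm satisfies the bound in (b), up to a factor $1+\delta$, for all arms with gap $\Delta$.*

Thus the target constant $1/\mathrm{kl}(\Delta_a)$ of Agrawal et al. is reachable by a plug-in algorithm, but at large gaps only with an asymmetric estimator. The proofs are in Appendix D.

## 4. Numerical illustration

The table evaluates the closed forms above. The middle columns give the best plug-in coefficient of $\log T$ in $\mathbb E[N_a(T)]$ as $\Delta_a\to\infty$.

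| $\varepsilon$ | Regular estimators, $1/\mathrm{kl}_\infty$ | Symmetric ones, $1/E_\infty$ | $\gamma(\varepsilon)$ |
|---|---|---|---|
| 0.01 | 0.22 | 0.62 | 0.64 |
| 0.10 | 0.57 | 1.96 | 0.71 |
| 0.25 | 1.82 | 6.95 | 0.74 |

## 5. Discussion and open questions

An estimator with optimal tails at every radius exists without corruption and under heavy corruption, but not for $0<\varepsilon<\varepsilon_*$. In bandits, underestimating the best arm is far more costly than overestimating another arm. A symmetric estimator cannot exploit this difference.

Two questions remain. For $\varepsilon<\varepsilon_*$, we do not know whether one estimator attains $\min\{\mathrm{kl}(r+b),E(r)\}$ on both sides at all radii. This would remove the dependence on $\Delta$ in Theorem 4(c). It is also open which other symmetric log-concave densities have a threshold like $\varepsilon_*$.

## Appendix A. Properties of the separation function

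Let $\lambda(x)=\varphi(x)/\Phi(-x)$ and $\eta(x)=\lambda(x)-x$, so that $\lambda'=\lambda\eta$. We use the standard facts that $\eta$ is positive and strictly decreasing, with $\eta(x)\sim1/x$ as $x\to\infty$. Put
$$h=\lambda(c-r),\quad g=h-c,\quad u=r+\theta,\quad v=r-\theta,\quad\tau=\tanh(\theta c),\quad\zeta=1-\tau^2.$$
Note that $g+r=\eta(c-r)$.

For $X\sim R_{r,\theta}$, let $p=\mathbb P(|X|<c)$ and $q=1-p$. Let $\mu$ and $\sigma^2$ be the mean and variance of $\psi(X)$. Let $\alpha_1,\alpha_2$ be the first two moments of $X$ given $|X|<c$, and $w=\alpha_2-\alpha_1^2$. Subscripts $r,\theta$ on functions denote partial derivatives, and $\dot G=rG_r+\theta G_\theta$.

### A.1 Proof of Lemma 1

Let $L=\log\int\sqrt{f_-f_+}\,e^{\theta\psi}$, so that $L_\theta=\mu$ and $\mu_\theta=\sigma^2$. Splitting the integral at $\pm c$ gives
$$e^L=(1-\varepsilon)e^{-r^2/2}(A+B),\qquad A=\int_{-c}^ce^{\theta x}\varphi(x)\,dx,\qquad B=\frac{2\varphi(c)\cosh(\theta c)}h,$$
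with $p=A/(A+B)$. Differentiating (2.1) gives $rc'=g$. Consequently,
$$rh'=h(g^2-r^2),\qquad rA_r=ghB,\qquad rB_r=B(r^2-gh+g\theta\tau).\tag{A.1}$$
Integrating the derivative of $e^{\theta x}\varphi(x)$ over $[-c,c]$ gives $p(\theta-\alpha_1)=qh\tau$. Hence
$$\mu=p\alpha_1+qc\tau=p\theta-qg\tau.\tag{A.2}$$
By (A.1), $rL_r=-pr^2+qg\theta\tau$. Together with (A.2), this yields $\dot L=-uvp$. Differentiating in $\theta$ gives $\dot\mu=2\theta p-uvp_\theta-\mu$. Since $k=u\mu-L$ and $\ell=-v\mu-L$, we obtain
$$k_\theta=u\sigma^2,\qquad\ell_\theta=-v\sigma^2,\qquad\dot k=u^2(p-vp_\theta),\qquad\dot\ell=v^2(p+up_\theta).\tag{A.3}$$

*Parts (a) and (b).* Part (a) follows from (A.3), symmetry, and $R_{r,\pm r}=Q_\pm$. Taking $\theta=0$ and $\theta=r$ in (A.3),
$$E'(r)=r\,p(r,0),\qquad\mathrm{kl}'(2r)=2r\,p(r,r).\tag{A.4}$$
As $r\downarrow b$, we have $c\to0$, so both functions tend to $0$. As $r\to\infty$, (2.1) gives $e^{-2rc}\to\varepsilon/(1-\varepsilon)$. The masses of $\{\psi=-c\}$ and $\{\psi=c\}$ under $Q_-$ then tend to $1-\varepsilon$ and $\varepsilon$. This gives the limits in (b).

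*Part (c).* For $|s|<1$, every point of $\Gamma_r$ satisfies
$$\tfrac{1-s}2\,k+\tfrac{1+s}2\,\ell=\mathrm{KL}(R_{r,\theta},R_{r,sr})-L(r,sr)\ge-L(r,sr),$$
with equality at $\theta=sr$. The right side increases strictly in $r$, because $\dot L<0$. So no interior point of $\Gamma_{r'}$ with $r'<r$ dominates a point of $\Gamma_r$. Neither does an endpoint, by (a) and (b). Thus $D=2r$ on $\Gamma_r$, and $(r,\theta)\mapsto(k,\ell)$ is injective. Its Jacobian is non-zero for $|\theta|<r$, since (A.3) gives
$$\dot k\,\ell_\theta-k_\theta\,\dot\ell=-2ruvp\sigma^2.\tag{A.5}$$

Finally, fix $(k,\ell)\in(0,E_\infty)^2$. The ray through it meets $\Gamma_r$ at one point, which moves continuously with $r$. The larger coordinate of that point lies in $[E(r),\mathrm{kl}(2r)]$. By (b) and the intermediate value theorem, the point equals $(k,\ell)$ for some $r$. ∎

### A.2 The mixed derivative

**Lemma 3.** *Under the change of variables in Lemma 1(c),*
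$$\partial_1\partial_2D\ dk\,d\ell=\frac{q\,\Xi}{rp}\,dr\,d\theta,\qquad\Xi=r^2(pw+q\zeta c^2)-g^2(pw+q\zeta\alpha_2).$$

*Proof.* We have $D_\theta=0$ and $\dot D=2r$. With (A.3), these give $\partial_1D=1/(up)$ and $\partial_2D=1/(vp)$. For any smooth $G$,
$$\partial_2G=\frac{\dot k\,G_\theta-k_\theta\,\dot G}{\dot k\,\ell_\theta-k_\theta\,\dot\ell}.$$
Taking $G=1/(up)$ gives $\partial_1\partial_2D=S/(2ruvp^3\sigma^2)$, where, with $Y=p+\theta p_\theta$,
$$S=(p-vp_\theta)(p+up_\theta)-\sigma^2(p+\dot p)=Y^2-r^2p_\theta^2-\sigma^2(Y+rp_r).$$
By (A.5), $dk\,d\ell=2uvp\sigma^2\,dr\,d\theta$. It remains to show that $S=pq\,\Xi$.

Put $y=c\tau-\alpha_1$ and $\xi=c-\tau\mu=c\zeta+py\tau$. Then $p_\theta=p(\alpha_1-\mu)=-pqy$. Differentiating (A.2) in $\theta$ gives
$$\sigma^2=Y-qg\xi.$$
From (A.1) and then (A.2),
$$rp_r=q\big[g(h-p\theta\tau)-pr^2\big]=q\big[g\xi+g^2(p+q\zeta)-pr^2\big].$$
Substituting these three identities,
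$$S=pqr^2(\sigma^2-pqy^2)-qg^2\big[\sigma^2(p+q\zeta)-q\xi^2\big].$$
The law of total variance gives $\sigma^2=pw+q\zeta c^2+pqy^2$. So the first parenthesis is $pw+q\zeta c^2$. The square bracket expands to
$$pw(p+q\zeta)+pq\zeta(c\tau-y)^2=p(pw+q\zeta\alpha_2).\qquad∎$$

## Appendix B. Proofs of results from Section 2.2

### B.1 Proof of Lemma 2

Fix $(r,\theta)$ and let $M=\sup\{t:\sum_{l\le n}\psi(X_l-t)\ge n\mu\}$. This is finite, monotone and translation equivariant.

The corruption in $Q_-$ sits where $\psi$ is largest, and that in $Q_+$ sits where $\psi$ is smallest. Therefore
$$\sup_{P\in\mathcal B(-r)}\mathbb E_Pe^{u\psi}=e^L=\sup_{P\in\mathcal B(r)}\mathbb E_Pe^{-v\psi}.$$
If $M>m+r$, then $\sum_l\psi(X_l-m-r)\ge n\mu$. If $M<m-r$, then $\sum_l\psi(X_l-m+r)<n\mu$. For an $m$-corrupted sequence, successive conditioning and Markov's inequality give
$$\mathbb P(M>m+r)\le e^{-nk(r,\theta)},\qquad\mathbb P(M<m-r)\le e^{-n\ell(r,\theta)}.$$

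The infimum defining $D(k_i,\ell_j)$ is attained by compactness, since $\mathrm{kl}(2r)\ge k_i$ keeps $r$ away from $b$. Take a minimiser $(r,\theta)$ and put $M_{ij}=M+s_i-r$. Since $2r\le s_i+s'_j$,
$$\mathbb P(M_{ij}>m+s_i)\le e^{-nk_i},\qquad\mathbb P(M_{ij}<m-s'_j)\le e^{-n\ell_j}.$$

Let $\hat m_n=\max_j\min_iM_{ij}$. If $\hat m_n>m+s_i$, then $M_{ij}>m+s_i$ for some $j$. If $\hat m_n<m-s'_j$, then $M_{ij}<m-s'_j$ for some $i$. A union bound proves the first claim. For the second, use $\frac12(\hat m_n(x)-\hat m_n(-x))$. ∎

### B.2 Proof of Theorem 1

The law of large numbers for the log-likelihood ratio gives the usual change-of-measure bound. If $\mathrm{KL}(R,Q)<\infty$, then along any subsequence,
$$R^{\otimes n}(\mathcal A_n)\ge\tfrac12\quad\Longrightarrow\quad Q^{\otimes n}(\mathcal A_n)\ge e^{-n(\mathrm{KL}(R,Q)+o(1))}.\tag{B.1}$$

*Necessity.* Suppose $I^+(s)\ge k$ and $I^-(s')\ge\ell$. Fix $r>\max(b,\frac{s+s'}2)$ and let $\mathcal A_n=\{\hat m_n>s-r\}$. Then
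$$Q_-^{\otimes n}(\mathcal A_n)\le\beta_n^+(s),\qquad Q_+^{\otimes n}(\mathcal A_n^c)\le\beta_n^-(s').$$
For each $\theta$, one of the two events has $R_{r,\theta}^{\otimes n}$-probability at least $\frac12$ infinitely often. By (B.1), the closed sets $\{\theta:k\le k(r,\theta)\}$ and $\{\theta:\ell\le\ell(r,\theta)\}$ cover $[-r,r]$. The first omits $-r$ and the second omits $r$, so by connectedness they intersect.

Thus $D(k,\ell)\le2r$ and $k\le\mathrm{kl}(2r)$. The latter fails for $r$ near $b$, so $s+s'>2b$. Now let $2r\downarrow s+s'$.

*Sufficiency.* For rational $\kappa>0$, let $s(\kappa)=\inf\{s:(s,k)\in\mathcal U,\ k\ge\kappa\}$ whenever this set is non-empty. Define $s'(\kappa)$ likewise from $\mathcal L$. Since $D$ is non-decreasing, $s(\kappa)+s'(\kappa')\ge D(\kappa,\kappa')$. Enumerate both families, and at sample size $n$ apply Lemma 2 to their first $n$ members. For $(s,k)\in\mathcal U$ and rational $\kappa\le k$, we get $\beta_n^+(s)\le ne^{-n\kappa}$ for large $n$. The lower tail is the same. ∎

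## Appendix C. Proof of Theorem 2

We have $g>-r$ and $\alpha_2\le c^2$. So $\Xi\ge0$ unless $g>r$.

At a point where $g=r$, we have $c'=1$. Hence $(g+r)'=0$ and $(g-r)'=-2$ there. It follows that $\{r:g>r\}$ is an interval $(b,r_1)$, possibly empty. On it, $c$ and $c-r$ increase, so
$$2r<g+r=\eta(c-r)\le g_0+b,\qquad g_0:=\varphi(b)/\Phi(b).\tag{C.1}$$
Note that $\varepsilon\ge\varepsilon_*$ if and only if $g_0\le\sqrt3\,b$.

### C.1 Part (a): optimality above the threshold

We show that $\Xi\ge0$ also for $r\in(b,r_1)$. Write $r=b(1+t)$ and $\omega=g/r$. By (C.1),
$$2<\omega+1\le\frac{\sqrt3+1}{1+t}.$$
Therefore $t<0.37$ and $\omega\le\sqrt3-2t$. In particular, $\omega^2\le3-2\sqrt3\,t$.

Inequality (C.1) also forces $g_0>b$. Since $\varphi(0.55)/\Phi(0.55)<0.49$, this gives $b<0.55$. It follows that
$$r<1,\qquad c\le\sqrt3\,bt\le t,\qquad h=g+c\le g_0+c<1.2.$$

As $|\theta|<1$, the function $\cosh(\theta x)\varphi(x)$ decreases on $[0,\infty)$. Hence $w\le\alpha_2\le c^2/3$ and $A\le2c\varphi(0)$. Using $\cosh(\theta c)\le e^{c^2/2}$,
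$$\frac p{q\zeta}=\frac{hA\cosh(\theta c)}{2\varphi(c)}\le hce^{c^2}\le1.4\,t.$$
Combining these bounds,
$$\frac{\Xi}{r^2q\zeta}=c^2-\omega^2\alpha_2-(\omega^2-1)\frac{pw}{q\zeta}\ge\frac{c^2}3\big(3-\omega^2-2.8\,t\big)>0.$$

By Lemma 3 and (2.2), $D(k,\ell)\le\rho(k)+\rho(\ell)$ on $(0,E_\infty)^2$. Apply the symmetric form of Lemma 2 to the list $(\rho(j/n),j/n)$, $1\le j<nE_\infty$. If this list is empty, use the median. Taking $j=\lfloor nE(r)\rfloor$ gives the stated bound when $nE(r)\ge1$. Otherwise the bound exceeds $1$. ∎

### C.2 Part (b): impossibility below the threshold

As $r\downarrow b$, uniformly in $\theta$, we have $c\to0$, $p\to0$, $\zeta\to1$ and $\alpha_2/c^2\to\frac13$. Also $w\le c^2$. Hence
$$\Xi/c^2\to b^2-g_0^2/3<0.$$
Choose $r_0$ so that $\Xi<0$ for $b<r<r_0$. For $0<k<\ell<E(r_0)$, we have $D\le2\rho(\ell)<2r_0$ on $[k,\ell]^2$. So $\partial_1\partial_2D<0$ on that square, and $D(k,\ell)>\rho(k)+\rho(\ell)$. Theorem 1 gives both claims. ∎

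### C.3 Part (c): the price for small $\varepsilon$

Let $z=\sqrt{2\log(1/\varepsilon)}$, and let $C$ denote absolute constants. Recall that $b=O(\varepsilon)$. All estimates are uniform over $b<r\le r_1$ and $|\theta|\le r$.

**An estimate for $q$.** Since $(1/\lambda)'=-\eta/\lambda$, equation (2.1) reads
$$\frac\varepsilon{1-\varepsilon}=\varphi(c+r)\int_{c-r}^{c+r}\frac{\eta(x)}{\lambda(x)}\,dx.\tag{C.2}$$
By (C.1), $r\le\frac12$ and $rc\le C$. If $r$ stayed bounded away from $0$, then $c$ would be bounded, and the right side of (C.2) would stay bounded away from $0$. Hence $r_1\to0$. Now (C.2) gives $c\le z$, so $2r_1\ge\eta(z)$ and $r_1>z^{-2}$.

A shift of the argument by $o(1)$ changes $\eta$ and $\lambda$ by a factor $1+o(1)$, uniformly on $[-1,\infty)$. Therefore $\varepsilon\sim2r\varphi(c)e^{-rc}\eta(c)/h$. Also $A=2\Phi(c)-1+o(1)$ and $B=2\Phi(-c)+o(1)$, so $q\sim B$. Together,
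$$rq\sim\frac{\varepsilon\,e^{rc}\cosh(\theta c)}{\eta(c)}.\tag{C.3}$$

**Upper bound.** We have $w\le1$, as $w$ is the variance of a unit Gaussian conditioned on an interval. So the negative part of the density in Lemma 3 is at most $(qg^2/r)(1+qc^2/p)$. It vanishes for $r\ge r_1$.

Integrate over $|\theta|\le r$ and substitute $dr=r\,dc/g$. By (C.3) and $g\le(1+o(1))\eta(c)$, the total negative mass is at most
$$(2+o(1))\,\varepsilon\int_0^{c(r_1)}e^{2rc}\Big(1+\frac{Bc^2}A\Big)dc,$$
where $Bc^2/A$ is maximised over $\theta$. Here $Bc^2/A\le Cc(1+c)\varphi(c)$, which is integrable. Moreover, $e^{2rc}\le1+Crc$ and $\int rc\,dc=\int cg\,dr\le Cr_1$. The integral is thus at most $z+C$. By (2.2), $\Pi(\varepsilon)\le(\frac12+o(1))\varepsilon z$.

**Lower bound.** For $r\le z^{-2}$, (C.3) gives $rq\le(1+o(1))\varepsilon z$. For $z^{-3}\le r\le z^{-2}$, (C.2) gives $c\sim z$, so $rq\sim\varepsilon z$. Put $\bar r=z^{-2}$ and fix $s\in(0,1)$. Integrating (A.4),
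$$E(\bar r)=\frac{\bar r^2}2-(1+o(1))\,\varepsilon z\bar r,\qquad\mathrm{kl}(\bar r+s\varepsilon z)=\frac{\bar r^2}2-(2-s+o(1))\,\varepsilon z\bar r.$$
For small $\varepsilon$ the second number is the smaller. Hence $D(E(\bar r),\ell)\ge\bar r+s\varepsilon z$ for every $\ell>0$. Letting $\ell\downarrow0$ in (2.2) gives $2\Pi(\varepsilon)\ge s\varepsilon z-b$. Since $s<1$ was arbitrary, $\Pi(\varepsilon)\sim\varepsilon z/2$. ∎

## Appendix D. Proofs of results from Section 3

Under fixed corruption, we generate in advance an independent i.i.d. stream of observations for each arm. Arm $1$ is optimal in the given instance, and $T'=\lceil T/2\rceil$.

### D.1 Two lemmas

**Lemma 4 (Unavoidable underestimation).** *Take an estimator from one of the three classes, $r>b$ and $\kappa>\Lambda(r)$. Some $P\in\mathcal B(0)$ satisfies $P^{\otimes n}(\hat m_n\le-r)\ge e^{-n\kappa}$ for all large $n$.*

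*Proof.* For a regular estimator, take Huber's pair at radius $r'=(r+b+\delta)/2$, with $\delta>0$ small. Since $r'-r=-r'+b+\delta$, regularity gives $Q_-^{\otimes n}(\hat m_n\le r'-r)\to1$. By (B.1), this event has $Q_+^{\otimes n}$-probability at least $e^{-n(\mathrm{kl}(r+b+\delta)+o(1))}$. Translate by $-r'$.

For a symmetric estimator, $R_{r,0}^{\otimes n}(\hat m_n\le0)\ge\frac12$. With the pair at radius $r$, (B.1) gives $Q_+^{\otimes n}(\hat m_n\le0)\ge e^{-n(E(r)+o(1))}$. Translate by $-r$.

For the median, put the corruption at the point $-r$. By the binomial tail estimate, more than half of the observations are at most $-r$ with probability $e^{-n(\Lambda(r)+o(1))}$. ∎

**Lemma 5 (Trapping an arm).** *Fix the corruption, arms $a\ne j$, and numbers $t$ and $x>0$ with $\sum_i\mathbb P(\hat m_{j,i}<t)<\infty$. Suppose that $N_0\to\infty$ or that the estimator is monotone. There is $c_0>0$ such that, for all large $T$, if $N_0\le n\le T'$ and $F_T(n,x)\ge F_T(T',0)$, then*
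$$\mathbb E[T-N_a(T)]\ge c_0\,(T'-n)\,\mathbb P(\hat m_{a,n}\le t-x).$$

*Proof.* Let $\mathcal E=\{\hat m_{j,i}\ge t\text{ for all }i\ge N_0\}$. If $N_0\to\infty$, then $\mathbb P(\mathcal E)\to1$.

If the estimator is monotone, the events $\{\hat m_{j,i}\ge t\}$ are increasing in independent observations. Such events are positively correlated (Harris, 1960), so $\mathbb P(\mathcal E)\ge\prod_{i\ge1}\mathbb P(\hat m_{j,i}\ge t)$. Each factor is positive, by monotonicity, equivariance and the full support of the Gaussian. By summability, so is the product.

Suppose that $\mathcal E$ and the independent event $\{\hat m_{a,n}\le t-x\}$ both occur. Once the initial phase is over and arm $a$ has $n$ pulls, its index is at least $F_T(n,x)\ge F_T(T',0)$. During the first $T'$ rounds, an arm with the largest estimate has index strictly below $F_T(T',0)$. So arm $a$ receives at most $n$ of these rounds. ∎

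### D.2 Proof of Theorem 3

Leave all arms except arm $1$ uncorrupted, and fix $j\ne1$. Put $t=m_j-b-1$ and $x=r-\Delta_j-b-1$, so that $t-x=m_1-r$. By Lemma 1(b), we can choose $r$ large and $\kappa>E(r)$ such that $x>0$ and
$$\frac{\kappa}{\mathrm{kl}(x+2b)}<1-\gamma.$$
Give arm $1$ the distribution from Lemma 4, translated by $m_1$.

Let $n=\lceil\log T/\mathrm{kl}(x+2b)\rceil$. For large $T$, we have $n\ge N_0$ and $F_T(n,x)\ge\log T\ge F_T(T',0)$. Regularity gives the summability needed in Lemma 5. Hence
$$\mathbb E[R_T]\ge c_0\,(T'-n)\,e^{-n\kappa}\min_{a\ne1}\Delta_a\ge T^\gamma$$
for all large $T$. ∎

### D.3 Proof of Theorem 4(a): lower bound

Let $P_y$ have density $(1-\varepsilon)\max\{\varphi(\cdot-y+b),\varphi(\cdot-y-b)\}$. Its mass is $2(1-\varepsilon)\Phi(b)=1$, and it lies in $\mathcal B(y-b)\cap\mathcal B(y+b)$. So under $P_y$, a regular estimator satisfies $\sum_n\mathbb P(|\hat m_n-y|>\delta)<\infty$ for every $\delta>0$.

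Let arm $1$ be observed through $P_{m_1-b}$, and every other arm $j$ through $P_{m_j+b}$. Suppose that $\liminf\mathbb E[N_a(T)]/\log T<C$. Fix $0<\delta<\min_{j\ne1}(\Delta_j-2b)$, and put
$$n=\lceil C\log T\rceil,\qquad x=\Delta_a-2b+\delta.$$

**An inequality for the index.** By Markov's inequality, $\mathbb P(N_a(T)\le n)$ is bounded away from $0$ along a sequence of horizons. By uniform goodness, $N_1(T)>T'$ with probability tending to $1$. Since $N_0\to\infty$, with probability tending to $1$ all estimates from at least $N_0$ observations lie within $\delta/2$ of their centres.

For large $T$ in the sequence, these three events therefore intersect. On the intersection, $N_0\le n$. Moreover, arm $1$ is pulled in a round in which it has count $T'$ and the largest estimate. Comparing its index with that of arm $a$ gives
$$F_T(T',0)\le F_T(n,x).$$
This inequality is deterministic.

**The alternative instance.** Change the mean of arm $1$ to $m_1-2b$, keeping its observed distribution. Change the mean of arm $a$ to $m_1+\delta$. The new instance is separated, with optimal arm $a$.

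Let $r=\Delta_a-b+3\delta$ and $\kappa>\Lambda(r)$. Give arm $a$ the distribution from Lemma 4, translated by $m_1+\delta$. With $t=m_1-b-\delta$, we have $t-x=(m_1+\delta)-r$. Lemma 5 with $j=1$ gives, along the sequence,
$$\mathbb E[T-N_a(T)]\ge c_0\,(T'-n)\,e^{-n\kappa}=\Omega(T^{1-C\kappa}).$$
Uniform goodness forces $C\kappa\ge1$. Let $\kappa\downarrow\Lambda(r)$ and then $\delta\downarrow0$. ∎

### D.4 Proof of Theorem 4(b) and (c): upper bounds

**From an estimator to an algorithm.** Given a regular estimator, define
$$r_T(n)=\frac1n+\inf\{r\ge b:\ j^2\beta_j^-(r)\le1/T\text{ for all }j\ge n\}.$$
Let $N_0$ be the first positive integer $n\ge\log\log T$ with $r_T(n)<\infty$, and let $F_T(n,x)=x-r_T(n)$. This is a plug-in algorithm, and it maximises $\hat m_{a,N_a}+r_T(N_a)$.

Under any corruption, the observations of arm $a$, continued past the horizon by uncorrupted draws, form an $m_a$-corrupted sequence. So with probability at least $1-2/T$, we have $\hat m_{1,n}+r_T(n)\ge m_1$ for all $n\ge N_0$.

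Fix $r\in(b,\Delta_a-b)$. Let $n_T$ be the least $n$ such that $j^2\beta_j^-(r)\le1/T$ for all $j\ge n$. On the event above, a pull of arm $a$ at a count $n\ge\max(n_T,N_0)$ requires
$$\hat m_{a,n}-m_a\ge\Delta_a-r-1/n.$$
Since $\Delta_a-r>b$, these events have summable probabilities, uniformly in the corruption. Hence
$$\sup_H\mathbb E[N_a(T)]\le n_T+\log\log T+O(1).$$
Regularity gives $n_T=o(T^\alpha)$ for all $\alpha>0$, so the algorithm is uniformly good. If $I^-(r)\ge\kappa>0$, then $n_T\le(1+o(1))\log T/\kappa$. It remains to supply the estimators and take $r$ close to $\Delta_a-b$.

**The median.** Each observation falls below $m-r$ with conditional probability at most $\varepsilon+(1-\varepsilon)\Phi(-r)<\frac12$. Chernoff's bound gives $I^-(r)\ge\Lambda(r)$.

**Symmetric estimators with $\varepsilon\ge\varepsilon_*$.** Theorem 2(a) gives $I^-(r)\ge E(r)\ge\Lambda(r)$.

For the remaining cases, points of $\Gamma_{(r+b)/2}$ near its endpoint $(0,\mathrm{kl}(r+b))$ show that
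$$0<\kappa<\mathrm{kl}(r+b)\quad\Longrightarrow\quad D(n^{-1/2},\kappa)\le r+b\ \text{ for all large }n.\tag{D.1}$$
At the finitely many sample sizes where a construction below is unavailable, use the median.

**Regular estimators.** Enumerate the rational pairs $(r,\kappa)$ with $r>b$ and $0<\kappa<\mathrm{kl}(r+b)$. Apply Lemma 2 with the single upper requirement $(b,n^{-1/2})$. As lower requirements, take those of the first $n$ pairs that satisfy $D(n^{-1/2},\kappa)\le r+b$. Then $\beta_n^+(b)\le ne^{-\sqrt n}$. By (D.1) and continuity, $I^-(r)\ge\mathrm{kl}(r+b)$ for all $r>b$. In particular, the estimator is regular.

**Symmetric estimators with $\varepsilon<\varepsilon_*$.** Choose $r\in(b,\Delta-b)$ and $\kappa<\Lambda(r)$ with $\kappa\ge\Lambda(\Delta-b)/(1+\delta)$. By (D.1), the two requirements $(\rho(n^{-1/2}),n^{-1/2})$ and $(r,\kappa)$ satisfy the hypothesis of Lemma 2 for large $n$. The resulting symmetric estimator has $I^-(r)\ge\kappa$. It is regular because $\rho(n^{-1/2})\to b$. ∎
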